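\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,square]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asm}{Assumption}
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathsf{var}}
\newcommand{\Cov}{\mathsf{cov}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\Split}{\mathsf{split}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\sech}{sech}

\title{Dropout as Re-Training: Splitting a Wide Mean-Field Network\\ into Independently Trained Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictive multiplicity is commonly measured by re-training a network from many random seeds. Dropout on one trained network is a cheap substitute, but its sub-networks are in general not distributed like re-trained models. We show that, in the mean-field scaling, a non-uniform law on dropout masks removes this discrepancy. Take a network of any fixed depth whose blocks average $M$ smooth bounded units. Train it from a Gaussian initialization for a fixed number of gradient steps, with a fixed data order and either a small step size or added Gaussian noise. For every power of two $k$ dividing $M$, its neurons can be partitioned into $k$ sub-networks whose weights are jointly within total variation $O(k/\sqrt M)$ of $k$ \emph{independently trained} networks of width $M/k$. No convexity is needed, and the range $k=o(\sqrt M)$ cannot be enlarged in general. The same mask law estimates the seed-to-seed variance of the full-width network with error of order $M^{-3/2}$. For two-layer networks with bounded units and a smooth convex loss at Langevin equilibrium, the method is also efficient. There the mask law is a Rashomon test on a mask and its complement, and the errors and the number of forward passes are polynomial in the inverse temperature and independent of the input dimension and sample size.
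\end{abstract}

\section{Introduction}

A learning problem often has many models of nearly equal loss \citep{breiman}, and these models can disagree about individual samples. This is called predictive multiplicity \citep{marx}. For neural networks, the reference way to measure it is to train again from new seeds and compare the results \citep{kulynych,long}. Each additional model costs a training run.

Hsu, Li, Hu and Chen \citep{hsu24} proposed to replace these runs by dropout at inference time. They studied when a dropout model keeps a small loss, and reported large speedups. A small loss, however, says little about which models are being sampled. In their experiments dropout finds more multiplicity than re-training on tabular data and less on image data, and they caution that it may only reach models that depend on the pre-trained one. This leaves open the question on which the substitution rests: \emph{does one trained network contain the models that independent training runs would have produced, and which masks select them?}

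There is reason to doubt it. The neurons of a network are trained to correct one another, so the errors of two complementary halves tend to cancel. Neither half was ever fitted to the data on its own.

In this paper, we answer the question for networks in the mean-field scaling, in which features are learned. Our main result, Theorem~\ref{thm:deep}, covers networks of any fixed depth with smooth bounded units, trained for a fixed number of small or noisy gradient steps with a fixed data order. A suitable random partition of a trained network of width $M$ gives $k$ sub-networks that are within total variation $O(k/\sqrt M)$ of $k$ independent training runs at width $M/k$. The statement is about the weights, so it applies to all multiplicity metrics at once. For $k\gg\sqrt M$, an example shows that every partition rule fails. Splitting into two halves also recovers the score variance of the \emph{full-width} network from a single run (Theorem~\ref{thm:var}).

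For deep networks we give no fast way to draw the masks. We do give one for two-layer networks with bounded units and a smooth convex loss, trained to Langevin equilibrium (Theorem~\ref{thm:two}). In that case the correction to the procedure of \citep{hsu24} is simple: drop half of the neurons, and favor the masks for which \emph{both} the kept half and the dropped half have a small loss.

All proofs are in Appendix~\ref{app}.

\section{Background and related work}

We fix a dataset with inputs $x_1,\dots,x_n$ and write $L$ for the empirical risk. A network of width $M$ is a list of neurons $w=(w_1,\dots,w_M)$, and $h_w$ is the function it computes. A randomized training procedure defines a permutation-invariant law $P_M$ for $w$ at every width. We write $\TV$ for total variation, $\Hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance, and $\avg_j$ for an average over neurons.

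\paragraph{The Rashomon set and its metrics.}
The Rashomon set consists of the models whose risk is within $\epsilon$ of that of a reference model. Re-training builds an empirical version of it by drawing independent models from $P_M$ and discarding those with a large loss. One then evaluates metrics such as ambiguity and discrepancy \citep{marx}, disagreement \citep{kulynych}, score variance \citep{long}, viable prediction range \citep{watson} and Rashomon Capacity \citep{hsu22}. Our target is this re-training distribution. Adversarial weight perturbation \citep{hsu22} instead looks for the extreme points of the Rashomon set.

\paragraph{Dropout and ensembles.}
Dropout has long been read as an implicit ensemble \citep{srivastava} or as approximate Bayesian inference \citep{gal}, although its distribution can be far from a posterior \citep{osband,folgoc}. Dropout stability says that half of a wide network has almost the loss of the whole \citep{kuditipudi,shevchenko}. Closest to our work are comparisons between an ensemble and one wide model. Dern et al.\ \citep{dern} compare their predictions for random features. Nitanda et al.\ \citep{nitanda25} merge independently trained mean-field networks and bound the distance of the output from its infinite-width limit. We compare the joint laws of all the weights, and recover the members of the ensemble from the wide network.

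\paragraph{Fluctuations of mean-field networks.}
A trained mean-field network has a deterministic wide limit \citep{mei}. Its dependence on the seed is described by central limit theorems \citep{sirignano,chen}, recently also in the large-depth limit \citep{feng}. Descours et al.\ \citep{descours} obtain the limiting variance of a two-layer network from a backward transport equation. Quantitative propagation of chaos shows that a small fraction of the particles of a mean-field system are nearly independent \citep{lacker}. This fails for a constant fraction, already in the Curie--Weiss model \citep{jalowy}. Our partitions use every neuron, so they must remove the dependence between groups while producing the correct dependence within each group. We are not aware of an earlier result of this kind.

\section{Simulating re-training with dropout}

\subsection{Formulation of the mask law}

Let $M=2N$. Write $w=(w^+,w^-)$ for the first and last $N$ neurons, and call $(w_j^+,w_j^-)$ the $j$-th pair. A mask is a vector $s\in\{\pm1\}^N$, and $s\cdot w$ is obtained by exchanging the two members of each pair with $s_j=-1$. The halves $(s\cdot w)^\pm$ are networks of width $N$, with outputs $h_s^\pm$. They are complementary dropout models of rate $1/2$, with the usual rescaling. The pairing is borrowed from half-sample replication in survey statistics \citep{mccarthy}.

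In both settings below, $P_N$ has a positive density $p_N$ with respect to the $N$-fold product of a fixed measure. We weight a mask by the likelihood that two separate runs produced its halves:
\begin{equation}\label{eq:mask}
\nu_w(s)\ \propto\ p_N\big((s\cdot w)^+\big)\,p_N\big((s\cdot w)^-\big).
\end{equation}
To \emph{split} $w$ is to draw $s\sim\nu_w$ and return the two halves. If $k$ is a power of two dividing $M$, we can split $w\sim P_M$ recursively into $k$ disjoint sub-networks. We denote their joint law by $\Split_k(P_M)$. The aim is to compare it with $P_{M/k}^{\otimes k}$, the law of $k$ independent runs.

\subsection{Two-layer networks at equilibrium}

We begin with a setting in which (\ref{eq:mask}) depends only on losses.

\begin{asm}\label{asm:two}
The network is $h_w(x)=\avg_j\phi(x;w_j)$, with $\phi$ measurable and $|\phi|\le1$. The risk is $L(h)=\frac1n\sum_i\ell_i(h(x_i))$, where $\ell_i\in C^3(\R)$, $0\le\ell_i''\le1$ and $|\ell_i'''|\le1$. For a probability measure $\mu_0$ and some $\beta\ge1$,
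\[
P_M(dw)\propto e^{-\beta M L(h_w)}\,\mu_0^{\otimes M}(dw).
\]
\end{asm}

The logistic loss and one half of the squared error qualify. For Gaussian $\mu_0$ and smooth $\phi$, $P_M$ is the stationary law of continuous-time noisy gradient descent with weight decay. Since $h_w=(h_s^++h_s^-)/2$, the mask law is $\nu_w\propto e^{-U}$, where
\begin{equation}\label{eq:U}
U(s)=\beta N\big[L(h_s^+)+L(h_s^-)-2L(h_w)\big]\ \ge 0 .
\end{equation}

\begin{prop}\label{prop:exact}
Under Assumption~\ref{asm:two}, draw independently $w\sim P_{2N}$, a uniform mask $s$, and an exponential variable $\epsilon$ of mean $1/(\beta N)$. The event
\[
L(h_s^+)+L(h_s^-)\le 2L(h_w)+\epsilon
\]
has probability at least $e^{-\beta}$. Conditionally on it, the two halves have exactly the law $P_N\otimes P_N$.
\end{prop}

Thus a two-sided Rashomon test turns dropout into re-training at every width. This is not yet an algorithm, because a rejection discards the trained network along with the mask, and acceptance may be exponentially rare in $\beta$. The next result keeps one network and avoids rejection. A \emph{heat-bath update} picks $j$ uniformly and redraws $s_j$ from $\nu_w$ given the other coordinates.

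\begin{thm}\label{thm:two}
Under Assumption~\ref{asm:two}, the following hold with an absolute constant $C$.
\begin{enumerate}
\item[(a)] For every power of two $k$ dividing $M$,
\[
\TV\big(\Split_k(P_M),\,P_{M/k}^{\otimes k}\big)\le C\beta^{5/2}\,k/\sqrt M .
\]
\item[(b)] Let $N\ge C\beta^2$ and $\tau\in(0,1)$. For every $w$ of width $2N$, a uniform mask followed by $\lceil C\beta N\log(2/\tau)\rceil$ heat-bath updates is within total variation $\tau$ of $\nu_w$.
\end{enumerate}
\end{thm}

With the activations cached, an update takes $O(n)$ arithmetic operations and loss evaluations. A mask therefore costs as much as $O(\beta\log(2/\tau))$ forward passes over the data, and uses no gradients. Using the sampler in (a) adds at most $(k-1)\tau$ to the error. By comparison, the general convergence bounds for Langevin training in \citep{chewi,wang24} are exponential in $\beta$.

\subsection{Extension to deep networks trained by gradient descent}

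The splitting phenomenon needs neither convexity nor equilibrium. Consider $K$ blocks
\begin{equation}\label{eq:deep}
z_0=x,\qquad z_l=\chi_l\big(z_{l-1},\ \avg_j\phi_l(z_{l-1};\theta_{l,j})\big),\qquad h(x)=z_K,
\end{equation}
where the dimensions of the $z_l$ do not depend on $M$. The choice $\chi_l(z,a)=z+a$ gives a residual network with $M$ hidden units per block. Neuron $j$ is the tuple $\theta_j=(\theta_{1,j},\dots,\theta_{K,j})$, so a mask acts on all blocks.

\begin{asm}\label{asm:deep}
The maps $\chi_l$, $\phi_l$ and the loss are smooth. For $z$ in any bounded set, $\phi_l$ and each of its derivatives are bounded uniformly in $\theta$. The $\theta_j^0$ are i.i.d.\ non-degenerate Gaussian vectors, and for $t=0,\dots,T-1$,
\[
\theta_j^{t+1}=\theta_j^t-\eta\big(M\nabla_{\theta_j}L_t+\lambda\theta_j^t\big)+\sigma\xi_j^t .
\]
Here $L_t$ is the risk on a prescribed mini-batch, $\lambda\ge0$, and the $\xi_j^t$ are independent standard Gaussian vectors. One of the following holds:
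\begin{enumerate}
\item[(i)] $\sigma=0$ and $\eta\le\eta_0$, in which case $w_j=\theta_j^T$;
\item[(ii)] $\sigma>0$ and $\eta$ is arbitrary, in which case $w_j=(\theta_j^0,\dots,\theta_j^T)$.
\end{enumerate}
The threshold $\eta_0>0$ is given by Lemma~\ref{lem:program} and does not depend on $M$ or $T$. In both cases $h_w$ uses the final weights.
\end{asm}

Any smooth unit whose weights pass through a smooth clipping, such as $B\tanh(\cdot/B)$, meets the condition on $\phi_l$. In case (i), the initialization is the only source of randomness.

\begin{thm}\label{thm:deep}
Under Assumption~\ref{asm:deep}, there is a constant $C$, depending on the architecture, data and training schedule but not on $M$ or $k$, such that for every power of two $k$ dividing $M$,
\[
\TV\big(\Split_k(P_M),\,P_{M/k}^{\otimes k}\big)\le C\,k/\sqrt M .
\]
\end{thm}

Equivalently, one wide run and $k$ independent narrow runs can be coupled so that, with probability at least $1-Ck/\sqrt M$, they end with exactly the same collection of neurons.

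The proof merges two independent networks of width $N$ and hides which member of each pair came from which network. Even when all other pairs are revealed, the two assignments of the remaining pair have probabilities $\frac12+O(N^{-1/2})$. The gradient of the log-density in one neuron is therefore a nearly balanced average of its gradients in the two narrow networks. The first-order terms cancel, and this average is within $O(1/N)$ of the gradient in the wide network. Summing squares over neurons gives a relative Fisher information of $O(1/N)$, and a log-Sobolev inequality concludes.

One example shows that the range of $k$ is optimal and that the weights in (\ref{eq:mask}) are needed.

\begin{prop}\label{prop:sharp}
Take one sample, $h=\avg_j\sin\theta_j$, $L=h^2/2$, standard Gaussian initialization, $T=1$, $\lambda=\sigma=0$ and a fixed $0<\eta\le\min(\eta_0,1/4)$. Let $\xi$ be standard Gaussian.
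\begin{enumerate}
\item[(a)] The output of any randomized rule that partitions $w\sim P_M$ into $k$ groups of size $M/k$ is at total variation at least $1-CM/k^2$ from $P_{M/k}^{\otimes k}$, where $C$ depends only on $\eta$.
\item[(b)] As $M=2N\to\infty$, $M\Var(h_w)\to(1-\eta\E\cos^2\xi)^2\,\E\sin^2\xi$. In contrast, $M$ times the variance of $h_s^+$ over uniform masks tends to $\E\sin^2\xi$ in probability.
\end{enumerate}
\end{prop}

\section{Measuring predictive multiplicity with one network}

Total variation cannot increase under post-processing. Suppose that we take one of the $k$ sub-networks as the reference model, discard those outside its Rashomon set, and compute any list of metrics on any set of samples. The joint law of the results is that given by $k$ re-training runs at width $M/k$, up to the error in Theorem~\ref{thm:two}(a) or~\ref{thm:deep}. This includes discontinuous metrics such as ambiguity and discrepancy.

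An auditor may instead need the multiplicity at the deployed width $M$. For an input $x$ and one output coordinate, define
\[
V_w(x)=\tfrac14\,\E_{s\sim\nu_w}\big[(h_s^+(x)-h_s^-(x))^2\big],\qquad
\Sigma_M(x)=\Var_{w'\sim P_M}\big(h_{w'}(x)\big).
\]
The first quantity uses one trained network. For two layers it is the variance of the dropout score $h_s^+(x)$. The second is the score variance under re-training at full width, which is $O(1/M)$.

\begin{thm}\label{thm:var}
Let $M$ be even, let $w\sim P_M$, and fix an input $x$, which need not be in the dataset.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{asm:two}, there is an absolute $C$ such that, if $M\ge C\beta^2$ and $\rho\in(0,1)$, then with probability at least $1-\rho$,
\[
|V_w(x)-\Sigma_M(x)|\le C\beta^{7/2}\sqrt{\log(2/\rho)}\;M^{-3/2}.
\]
\item[(b)] Under Assumption~\ref{asm:deep}, there is a $C$ independent of $M$ such that, for all $t\in(0,1]$,
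\[
\Pr\big\{M\,|V_w(x)-\Sigma_M(x)|>t\big\}\le C/(t^2M).
\]
\end{enumerate}
\end{thm}

The estimator has no dropout rate to tune. Any number of masks can be drawn from the same network to approximate $V_w$. In (a), a union bound covers many test samples at a logarithmic cost.

\section{Applications to ensembles and model selection}

We revisit the two applications proposed in \citep{hsu24}.

\paragraph{Ensembles.}
For two-layer networks under either assumption, the average of the $k$ sub-networks is $h_w$. Hence, for $k=o(\sqrt M)$ and the other parameters fixed, an ensemble of $k$ independent networks of width $M/k$ and one network of width $M$ define asymptotically indistinguishable random functions. At a fixed number of neurons, the two reduce multiplicity equally. On the other hand, $\nu_w$ and the uniform mask law are invariant under $s\mapsto-s$, so under either the mean of $h_s^+$ is exactly $h_w$. Averaging these dropout models removes the variation due to masks and leaves the variation due to the seed.

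\paragraph{Model selection.}
By Theorem~\ref{thm:var}, two independently trained networks have values of $V_w(x)$ that differ by $O(M^{-3/2})$ in probability. At the scale $1/M$, this statistic describes the training procedure. It can be used to compare architectures or hyper-parameters, but it does not separate two seeds of the same procedure.

\section{Discussion}

\paragraph{Limitations.}
The constant in Theorem~\ref{thm:deep} may grow rapidly with the depth, the sample size and the number of steps. Evaluating (\ref{eq:mask}) there, by the formula in our proof, requires reversing or replaying training. Our efficiency claim is restricted to Assumption~\ref{asm:two}. The architecture (\ref{eq:deep}) excludes $M\times M$ weight matrices, and randomness shared by all neurons, such as a reshuffled data order, is not covered. In our regimes, re-trained scores differ by $O(M^{-1/2})$, so the results say nothing about runs that reach macroscopically different solutions. Finally, the $k$ sub-networks are narrower than the original. At full width we recover only the score variance.

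\paragraph{Future directions.}
A cheap approximation of (\ref{eq:mask}) for deep networks would make Theorem~\ref{thm:var}(b) practical. It would also be useful to know how long training can last, as a function of $M$, before splitting fails, and to find the optimal powers of $\beta$.

\appendix
\numberwithin{equation}{section}
\section{Omitted proofs}\label{app}

Section~\ref{app:lem} reduces the splitting theorems to a bound for one split. Sections~\ref{app:exact}--\ref{app:vara} treat Assumption~\ref{asm:two}, and Sections~\ref{app:deep}--\ref{app:sharp} treat Assumption~\ref{asm:deep}. The constant $C$ may change from line to line.

\subsection{Useful lemmas}\label{app:lem}

Write $P=P_{2N}$ and $Q=P_N\otimes P_N$, with densities $p$ and $q$. Let $\bar Q$ have density $\bar q(w)=2^{-N}\sum_sq(s\cdot w)$. A function that is invariant under all masks has the same law under $Q$ and $\bar Q$.

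We use the standard facts that $\TV\le\Hel$, that $\Hel^2\le\KL$, that $\Hel^2$ is subadditive over products, and that $\Hel$ does not increase under Markov kernels. The triangle and Cauchy--Schwarz inequalities also give, for any two laws,
\begin{equation}\label{eq:hel}
\mu(A)\le2\mu'(A)+2\Hel^2(\mu,\mu'),\qquad
|\E_\mu F-\E_{\mu'}F|\le\Hel(\mu,\mu')\big(\|F\|_{L^2(\mu)}+\|F\|_{L^2(\mu')}\big).
\end{equation}

\begin{lem}\label{lem:reduce}
Splitting $w\sim\bar Q$ produces the law $Q$. If $\Hel^2(\bar Q,P)\le A/N$ for $N=M/2,M/4,\dots,M/k$, then $\TV(\Split_k(P_M),P_{M/k}^{\otimes k})\le k\sqrt{2A/M}$.
\end{lem}
\begin{proof}
We have $\nu_w(s)=q(s\cdot w)/(2^N\bar q(w))$. The output therefore has density $\sum_s\bar q(s\cdot w)\nu_{s\cdot w}(s)=q(w)$. It follows that splitting $w\sim P$ gives a law within $\Hel(\bar Q,P)$ of $Q$.

Now split $2^l$ independent networks of law $P_{M/2^l}$. The result has squared Hellinger distance at most $2^l\cdot A2^{l+1}/M$ from $2^{l+1}$ independent networks of half that width. Later splits do not increase this distance. Sum the square roots over $0\le l<\log_2k$.
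\end{proof}

The next lemma consists of the Gaussian log-Sobolev inequality \citep[Chapter~5]{blm} and the Gaussian $L^r$ Poincar\'e inequality \citep{pisier}, transported by the chain rule.

\begin{lem}\label{lem:gauss}
Let $\mu$ be the image of a standard Gaussian measure under a smooth $B$-Lipschitz map. For a probability measure $\mu'$ with smooth positive density $f$ relative to $\mu$, a smooth $F$, and $r\ge2$,
\[
\KL(\mu'\|\mu)\le\tfrac{B^2}2\,\E_{\mu'}|\nabla\log f|^2,\qquad
\|F-\E_\mu F\|_{L^r(\mu)}\le C_rB\,\|\nabla F\|_{L^r(\mu)} .
\]
\end{lem}

The last lemma is a spectral gap bound. Put $D_jF=\frac12(F|_{s_j=1}-F|_{s_j=-1})$. The proof squares the generator, as in \citep{knabe}, and uses convexity as in \citep{wang24}. Related criteria for quadratic energies appear in \citep{wang26,guo}.

\begin{lem}\label{lem:gap}
Let $U\in C^3(\R^N)$ be convex, with all second partial derivatives bounded by $2\beta/N$ and all third ones by $2\beta/N^2$, where $\beta\ge1$. Let $\nu\propto e^{-U}$ on $\{\pm1\}^N$. If $N\ge C\beta^2$, the heat-bath chain has spectral gap at least $1/(2N)$, and $\Var_\nu F\le2\sum_j\E_\nu(D_jF)^2$.
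\end{lem}
\begin{proof}
Put $\kappa=2\beta/N$, $\Pi_jF=F-\E[F\mid s_{-j}]$ and $g_j=\Cov(s_j,F\mid s_{-j})$. Then $\|g_j\|_2\le\|\Pi_jF\|_2$.

Fix $i\ne j$ and condition on all other coordinates. The law of $(s_i,s_j)$ is proportional to $\exp(as_i+bs_j-J_{ij}s_is_j)$, where $J_{ij}$ is the average of $\partial_i\partial_jU$ over the square $[-1,1]^2$. Thus $|J_{ij}|\le\kappa$, and $|J_{ij}-\partial_i\partial_jU(s)|\le8\beta/N^2$ at each corner. Let $\sigma_i,\sigma_j$ be the standard deviations of the two coordinates, $X_i,X_j$ their standardizations, and $\rho=\E X_iX_j$. We have $\E[s_i\mid s_j]=\tanh(a-J_{ij}s_j)$, so $\sigma_i^2=\sech^2a'$ for some $|a'-a|\le\kappa$. Since $\log\sech^2$ is $2$-Lipschitz,
\[
\Var(s_i\mid s_j)=\sigma_i^2(1+O(\kappa)),\qquad \rho=-J_{ij}\sigma_i\sigma_j(1+O(\kappa)).
\]
Write $F=c+\alpha_iX_i+\alpha_jX_j+R$, with $R$ orthogonal to $1,X_i,X_j$. Every function of one coordinate is affine, so $\Pi_iF=\alpha_i(X_i-\rho X_j)+R$. Hence
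\[
\E[\Pi_iF\,\Pi_jF]=\|R\|_2^2-\rho(1-\rho^2)\alpha_i\alpha_j,\qquad
\|g_i-\alpha_i\sigma_i\|_2\le C\kappa|\alpha_i|+\|R\|_2,
\]
and likewise for $g_j$. For small $\kappa$ we obtain
\begin{align*}
\E[\Pi_iF\,\Pi_jF]-J_{ij}\E[g_ig_j]
&\ge(1-\kappa)\|R\|_2^2-C\kappa\|R\|_2(|\alpha_i|+|\alpha_j|)-C\kappa^2|\alpha_i\alpha_j|\\
&\ge-C\kappa^2\big(\|\Pi_iF\|_2^2+\|\Pi_jF\|_2^2\big),
\end{align*}
where we used $(1-\rho^2)\alpha_i^2\le\|\Pi_iF\|_2^2$.

Remove the conditioning and sum over $i\ne j$. Since $\nabla^2U(s)\succeq0$, we have $\sum_{i\ne j}J_{ij}g_ig_j\ge-(10\beta/N)\sum_ig_i^2$ at every $s$. Consequently
\[
\Big\|\sum_j\Pi_jF\Big\|_2^2\ge(1-C\beta^2/N)\sum_j\|\Pi_jF\|_2^2 .
\]
The $\Pi_j$ are orthogonal projections, so every nonzero eigenvalue of $\sum_j\Pi_j$ is at least $1/2$. Its kernel consists of the constants. The heat-bath kernel is $I-\frac1N\sum_j\Pi_j\succeq0$, and $\|\Pi_jF\|_2\le\|D_jF\|_2$. Both claims follow.
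\end{proof}

\subsection{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

Write $\langle f,g\rangle=\frac1n\sum_if(x_i)g(x_i)$, let $\|\cdot\|$ be the associated norm, and let $\ell'(f)$ have entries $\ell_i'(f(x_i))$. With $h=h_w$, we have
\[
h_s^\pm=h\pm\delta,\qquad \delta=\frac1N\sum_js_jv_j,\qquad v_j=\tfrac12\big(\phi(\cdot;w_j^+)-\phi(\cdot;w_j^-)\big),\qquad |v_j|\le1.
\]
Formula (\ref{eq:U}) thus extends to an even convex function of $s\in\R^N$. It satisfies the derivative bounds of Lemma~\ref{lem:gap}, and
\begin{equation}\label{eq:Ubounds}
0\le U\le\beta N\|\delta\|^2,\qquad |\partial_jU|\le2\beta\|\delta\| .
\end{equation}
Let $Z(w)=2^{-N}\sum_se^{-U(s)}$. The uniform mean of $N\|\delta\|^2$ is at most $1$, so $Z\ge e^{-\beta}$ by Jensen's inequality.

Given $(w,s)$, the event in the proposition has probability $e^{-U(s)}$. Its total probability is $\E_PZ\ge e^{-\beta}$. By the definition of $P_M$,
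\begin{equation}\label{eq:ratio}
\frac{q(s\cdot w)}{p(s\cdot w)}=\frac{e^{-U(s)}}{\E_PZ},\qquad\text{and hence}\qquad \frac{\bar q}{p}=\frac{Z}{\E_PZ}.
\end{equation}
Since $s\cdot w\sim P$ before conditioning, its law after conditioning is $Q$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}

We may assume $N\ge C\beta^2$ at every split, since otherwise the bound in (a) exceeds $1$.

\paragraph{The sampler.}
Under uniform masks, each $\sqrt N\delta(x_i)$ is $1$-sub-Gaussian. Jensen's inequality gives $\E e^{N\|\delta\|^2/4}\le\sqrt2$. By (\ref{eq:Ubounds}), the event $U\le b:=4\beta\log(4/\tau)$ has probability at least $1-\tau/2$. The uniform law conditioned on this event has density at most $2e^b$ relative to $\nu_w$. By Lemma~\ref{lem:gap}, the distance after $t$ updates is at most $\tau/2+e^{b/2}e^{-t/(2N)}$. This proves (b).

\paragraph{Changing one neuron.}
In this paragraph, expectations are over $\nu_w$. As $\nu_w$ is even, $\E\delta(x)=0$. Applying Lemma~\ref{lem:gap} to $\delta(x)$ and then to $\delta(x)^2$ gives, for every input $x$,
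\begin{equation}\label{eq:mom}
\E\delta(x)^2\le2/N,\qquad \E\delta(x)^4\le C/N^2,\qquad \E\|\delta\|^4\le C/N^2 .
\end{equation}
Write any $F$ as $\bar F+s_jD_jF$, with $\bar F$ independent of $s_j$. We have $\E[s_j\mid s_{-j}]=-\tanh D_jU$, and $|D_jU|\le2\beta(\|\delta\|+2/N)$ by (\ref{eq:Ubounds}). Therefore
\begin{equation}\label{eq:cancel}
|\E[s_jF]|\le2\,\E|D_jF|+2\beta\,\E\big[|F|(\|\delta\|+2/N)\big].
\end{equation}

These bounds hold for arbitrary activation values in $[-1,1]$. We may thus replace one neuron of pair $j$ by moving its activations along a segment in unit time. Let $d$ be the velocity, so $|d|\le2$ at each input. Then $\dot h=d/(2N)$ and $\dot\delta=\pm s_jd/(2N)$, so $\dot U=A+s_jB$ with
\[
A=\tfrac\beta2\big\langle d,\ \ell'(h+\delta)+\ell'(h-\delta)-2\ell'(h)\big\rangle,\qquad
B=\pm\tfrac\beta2\big\langle d,\ \ell'(h+\delta)-\ell'(h-\delta)\big\rangle .
\]
The assumptions on the loss give
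\begin{equation}\label{eq:AB}
|A|\le\beta\|\delta\|^2,\qquad |B|\le2\beta\|\delta\|,\qquad |D_jB|\le2\beta/N .
\end{equation}
The derivative of $\log Z$ is $-\E A-\E[s_jB]$. By (\ref{eq:mom})--(\ref{eq:AB}), replacing one neuron changes $\log Z$ by at most $C\beta^2/N$.

\paragraph{Concentration.}
We compare $P_M$ with a product measure, following \citep{nitanda24}. For $g\in[-1,1]^n$, let $\mu_g(d\theta)\propto e^{-\beta\langle\ell'(g),\phi(\cdot;\theta)\rangle}\mu_0(d\theta)$. By Brouwer's theorem, some $g$ satisfies $g=\E_{\mu_g}\phi$ on the dataset. For this $g$,
\[
P_M\propto e^{-\beta M\mathcal B}\mu_g^{\otimes M},\qquad
0\le\mathcal B:=L(h_w)-L(g)-\langle\ell'(g),h_w-g\rangle\le\tfrac12\|h_w-g\|^2 .
\]
The mean of $\mathcal B$ under $\mu_g^{\otimes M}$ is at most $1/(2M)$, so the normalizing constant is at least $e^{-\beta/2}$. Thus $P$ and $\bar Q$ both have density at most $e^\beta$ relative to $\mu_g^{\otimes2N}$.

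Let $Y(w)$ change by at most $C\beta^2/N$ when one neuron is replaced, and let $Y_*$ be its mean under $\mu_g^{\otimes 2N}$. The bounded differences inequality \citep[Theorem~6.2]{blm} and the density bound give, under both $P$ and $\bar Q$,
\begin{equation}\label{eq:conc}
\Pr\big\{|Y-Y_*|>C\beta^2\sqrt{(\beta+t)/N}\big\}\le2e^{-t},\qquad \E(Y-Y_*)^2\le C\beta^5/N .
\end{equation}
Take $Y=\log Z$ and $c=\log\E_PZ$. By (\ref{eq:ratio}), $\log(\bar q/p)=Y-c$. Non-negativity of relative entropy gives $\E_PY\le c\le\E_{\bar Q}Y$, so $|c-Y_*|^2\le C\beta^5/N$. Since $(\sqrt r-1)^2\le\frac14(1+r)\log^2r$ for $r>0$,
\begin{equation}\label{eq:Htwo}
\Hel^2(\bar Q,P)\le\tfrac14\big(\E_P(Y-c)^2+\E_{\bar Q}(Y-c)^2\big)\le C\beta^5/N .
\end{equation}
Lemma~\ref{lem:reduce} now proves (a). \qed

\subsection{Proof of Theorem~\ref{thm:var}(a)}\label{app:vara}

Let $\Gamma(w)=NV_w(x)=N\E_{\nu_w}\delta(x)^2$ and $R=N\delta(x)^2-\Gamma$. Along the segment used above,
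\[
\dot\Gamma=\pm d(x)\,\E[s_j\delta(x)]-\E[RA]-\E[s_jRB].
\]
By (\ref{eq:mom}), $\E R^2\le C$. Moreover,
\[
|D_jR|\le2(|\delta(x)|+1/N),\qquad |D_j(RB)|\le|D_jR||B|+(|R|+2|D_jR|)|D_jB| .
\]
Using (\ref{eq:mom})--(\ref{eq:AB}) and Cauchy--Schwarz, the three terms of $\dot\Gamma$ are bounded by $C\beta/N$, $C\beta/N$ and $C\beta^2/N$. Hence (\ref{eq:conc}) applies to $\Gamma$. With $P$-probability at least $1-\rho$,
\[
|\Gamma-\E_{\bar Q}\Gamma|\le C\beta^{5/2}\sqrt{\log(2/\rho)/N}.
\]

By Lemma~\ref{lem:reduce} and independence of the halves under $Q$,
\[
\E_{\bar Q}\Gamma=\tfrac N4\E_Q\big(h_{w^+}(x)-h_{w^-}(x)\big)^2=\tfrac N2\Sigma_N(x)=N\Var_{\bar Q}\,h_w(x).
\]
Finally, let $F(w,w')=\frac N2(h_w(x)-h_{w'}(x))^2$. Hoeffding's inequality and the density bound show that $F$ has $L^2$ norm at most $C\beta$ under both $P\otimes P$ and $\bar Q\otimes\bar Q$. By (\ref{eq:hel}) and (\ref{eq:Htwo}),
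\[
N\,|\Var_{\bar Q}\,h_w(x)-\Sigma_{2N}(x)|\le C\beta^{7/2}/\sqrt N .
\]
Combining the three displays and dividing by $N$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:deep}}\label{app:deep}

From now on, constants may depend on everything in Assumption~\ref{asm:deep} and on a fixed test input, but not on the width. Let $\xi_j$ be the standard Gaussian vector that generates the initialization of neuron $j$ and, if $\sigma>0$, its noise. It has the same dimension as $w_j$. Write $w=\Phi_M(\xi)$ for the training map.

\begin{lem}\label{lem:program}
There is $\eta_0>0$, independent of $M$ and $T$, for which the following holds under Assumption~\ref{asm:deep}. There are smooth maps $G,\Psi$, independent of $M$, and a vector $u=u(\xi)$ of fixed dimension, such that
\[
u=\avg_jG(\xi_j,u),\qquad w_j=\Psi(\xi_j,u).
\]
The map $G$ is bounded, and its $a$-th coordinate depends on $u$ only through $u_1,\dots,u_{a-1}$. Each $\Psi(\cdot,u)$ has an inverse $\Xi(\cdot,u)$. Every derivative of positive order of $G$, $\Psi$ and $\Xi$ is bounded. Finally, $\Phi_M$ is a diffeomorphism, and $\Phi_M$ and $\Phi_M^{-1}$ are $C$-Lipschitz.
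\end{lem}
\begin{proof}
Let $u$ list, in order of computation, the averages over neurons of $\phi_l$ and $\partial_z\phi_l$ for every step, sample and block. Append the averages from a final forward pass on the test input. By induction on $l$, all entries lie in a fixed bounded interval.

By the chain rule, $M\nabla_{\theta_j}L_t=b_t(\theta_j^t,u)$, where $b_t$ is smooth and uses only the entries from step $t$. Wherever an entry of $u$ is used, first apply to it a smooth compactly supported function that is the identity on that interval. This leaves training unchanged. It also bounds each derivative of $b_t$ and of the averaged functions, uniformly in $t$. Running the updates of one neuron with $u$ frozen defines $\Psi$ and $G$, with the stated bounds and triangular structure.

Induction over the entries shows that those of step $t$ are $CM^{-1/2}$-Lipschitz functions of $(\theta_j^t)_j$. So each update without its noise term, whether $u$ is frozen or computed from the current weights, is the identity minus $\eta$ times a $C_0$-Lipschitz map. Here $C_0$ is independent of $M$ and $T$. If $\sigma=0$, take $\eta_0=1/(2C_0)$. Each update is then a diffeomorphism with a $2$-Lipschitz inverse. If $\sigma>0$, both inverses are obtained by solving the updates for $\xi_j^t$, and are Lipschitz. The higher derivatives of $\Xi$ are bounded by the inverse function theorem.
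\end{proof}

In particular, Lemma~\ref{lem:gauss} applies to $P$ and $Q$ with $B\le C$. Let $\gamma$ be the standard Gaussian density, and define
\begin{gather*}
\hat u(w)=u(\Phi_M^{-1}(w)),\qquad \zeta(z,u)=u-G(\Xi(z,u),u),\\
\Lambda(z,u)=\log\gamma(\Xi(z,u))+\log|\det\partial_z\Xi(z,u)| .
\end{gather*}
Here and below, $z$ denotes the state of one neuron. For a function $f(z,u)$, put $A_f(w)=\avg_jf(w_j,\hat u(w))$. Then $A_\zeta=0$. Let $J=A_{\partial_u\zeta}$ and $a=A_{\nabla_u\Lambda}$.

\begin{lem}\label{lem:score}
For every $M$, $w$ and $u$,
\begin{equation}\label{eq:stab}
|u-\hat u(w)|\le C\,|\avg_j\zeta(w_j,u)|,\qquad \|J^{-1}\|\le C .
\end{equation}
Put $v(w)=(\hat u,J^{-1},a)$ and $S(z,v)=\nabla_z\Lambda(z,\hat u)-\partial_z\zeta(z,\hat u)^\top J^{-\top}a$. Then
\begin{equation}\label{eq:score}
\big|\nabla_{w_j}\log p_M(w)-S(w_j,v(w))\big|\le C/M .
\end{equation}
\end{lem}
\begin{proof}
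Let $e=|\avg_j\zeta(w_j,u)|$ and $\xi_j'=\Xi(w_j,u)$. Then $|u-\avg_jG(\xi'_j,u)|=e$, and induction over the coordinates gives $|u-u(\xi')|\le Ce$. Since $w_j=\Psi(\xi_j',u)$, it follows that $|\Phi_M(\xi')-w|\le C\sqrt Me$, and so $|\xi'-\Phi_M^{-1}(w)|\le C\sqrt Me$. The map $\xi\mapsto u(\xi)$ is $CM^{-1/2}$-Lipschitz, so $|u(\xi')-\hat u|\le Ce$. This proves the first bound in (\ref{eq:stab}). Letting $u\to\hat u$ proves the second.

Differentiating $A_\zeta=0$ gives
\begin{equation}\label{eq:du}
\partial_{w_j}\hat u=-M^{-1}J^{-1}\partial_z\zeta(w_j,\hat u).
\end{equation}
The inverse training map is $\xi_j=\Xi(w_j,\hat u(w))$. Let $X$ be the block column with blocks $\partial_u\Xi(w_j,\hat u)$, and $Y$ the block row with blocks $M^{-1}\partial_\xi G(\xi_j,\hat u)$. By (\ref{eq:du}) and the definition of $\zeta$,
\[
D\Phi_M^{-1}=(I+XJ^{-1}Y)\,\mathsf{diag}\big(\partial_z\Xi(w_j,\hat u)\big),\qquad
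J+YX=I-\avg_j\partial_uG(\xi_j,\hat u).
\]
The last matrix is triangular with unit diagonal. Hence $\det(I+XJ^{-1}Y)=\det(J+YX)/\det J=1/\det J$. The change of variables formula yields
\[
\log p_M(w)=\sum_j\Lambda(w_j,\hat u(w))-\log|\det J| .
\]
By (\ref{eq:du}), the gradient of the sum in $w_j$ is $S(w_j,v(w))$. The gradient of the last term is at most $C/M$, because $J^{-1}$ and the second derivatives of $\zeta$ are bounded.
\end{proof}

The function $S$ is the same at every width. We next compare its argument in two independent networks and in their union. Let $w=(w^+,w^-)\sim Q$ and $v_\pm=v(w^\pm)$. Fix a pair $j$, and let $w^\pm[z]$ be $w^\pm$ with its $j$-th neuron replaced by $z$. We write $X=O(N^{-b})$ if $\|X\|_{L^r(Q)}\le C_rN^{-b}$ for every finite $r$. By H\"older's inequality, these orders multiply. Since $u$ is bounded, $|w_i^\pm|=O(1)$ and $v_\pm=O(1)$.

\begin{lem}\label{lem:mid}
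With the supremum taken over the segment from $w_j^+$ to $w_j^-$,
\[
v_+-v_-=O(N^{-1/2}),\qquad v(w)=\tfrac12(v_++v_-)+O(N^{-1}),\qquad \sup_z|v(w^\pm[z])-v_\pm|=O(N^{-1}).
\]
\end{lem}
\begin{proof}
Fix a ball containing the range of $G$. Call a smooth $f(z,u)$ \emph{tame} if it and each of its derivatives are bounded by a constant times $1+|z|$ for $u$ in that ball. The functions $u$, $\zeta$, $\partial_u\zeta$ and $\nabla_u\Lambda$ are tame. For tame $f$ and any network of width $M$, (\ref{eq:du}) gives
\begin{equation}\label{eq:dA}
|\nabla_{w_i}A_f|\le C\big(1+|w_i|+\avg_l|w_l|\big)/M .
\end{equation}
Integrating along the segment proves the third claim, since $J^{-1}$ is bounded. By (\ref{eq:dA}) and Lemma~\ref{lem:gauss}, $A_f(w^+)$ and $A_f(w^-)$ are within $O(N^{-1/2})$ of their common mean. This proves the first claim.

For the second, put $\bar u=(\hat u_++\hat u_-)/2$ and $e=(\hat u_+-\hat u_-)/2=O(N^{-1/2})$. Expand $f$ around $\hat u_+$ on the first half and around $\hat u_-$ on the second. Averaging over all $2N$ neurons gives
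\begin{align*}
\avg_if(w_i,\bar u)&=\tfrac12\big(A_f(w^+)+A_f(w^-)\big)-\tfrac12\big(A_{\partial_uf}(w^+)-A_{\partial_uf}(w^-)\big)e+O(N^{-1})\\
&=\tfrac12\big(A_f(w^+)+A_f(w^-)\big)+O(N^{-1}).
\end{align*}
Taking $f=\zeta$ and using (\ref{eq:stab}) at width $2N$ shows that $\hat u(w)=\bar u+O(N^{-1})$. We may therefore replace the left side by $A_f(w)$. This gives the claim for $\hat u$, $a$ and $J$. For $J^{-1}$, use
\[
J_+^{-1}+J_-^{-1}-2J^{-1}=J_+^{-1}(2J-J_+-J_-)J^{-1}+(J_-^{-1}-J_+^{-1})(J-J_-)J^{-1}=O(N^{-1}).\qedhere
\]
\end{proof}

\paragraph{Hiding one pair.}
Let $\pi$ exchange the two members of pair $j$, and set
\[
q_j=\tfrac12(q+q\circ\pi),\qquad \omega=\frac{q}{q+q\circ\pi}.
\]
The first two derivatives of $S$ in $v$ grow at most polynomially in $(z,v)$. By (\ref{eq:score}) and Lemma~\ref{lem:mid}, uniformly along the segment $z_t=w_j^++t(w_j^--w_j^+)$,
\begin{equation}\label{eq:seg}
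\nabla_z\log p_N(w^\pm[z_t])=S(z_t,v_\pm)+O(N^{-1}).
\end{equation}
The exchange moves one neuron of $w^+$ along this segment and one neuron of $w^-$ in the opposite direction. Thus
\[
\log\frac{q(\pi w)}{q(w)}=\int_0^1\big(S(z_t,v_+)-S(z_t,v_-)\big)^\top(w_j^--w_j^+)\,dt+O(N^{-1})=O(N^{-1/2}).
\]
The logistic function is Lipschitz, so $\omega=\frac12+O(N^{-1/2})$. Using (\ref{eq:seg}) at $t=0$,
\begin{align*}
\nabla_{w_j^+}\log q_j&=\omega\,S(w_j^+,v_+)+(1-\omega)\,S(w_j^+,v_-)+O(N^{-1})\\
&=\tfrac12S(w_j^+,v_+)+\tfrac12S(w_j^+,v_-)+O(N^{-1})\\
&=S(w_j^+,v(w))+O(N^{-1})\\
&=\nabla_{w_j^+}\log p+O(N^{-1}).
\end{align*}
The second line uses that $\omega-\frac12$ and $v_+-v_-$ are both $O(N^{-1/2})$. The third is a second-order Taylor expansion at $(v_++v_-)/2$, together with Lemma~\ref{lem:mid}. The fourth is (\ref{eq:score}) at width $2N$. The same argument applies to $w_j^-$. Writing $\nabla_{(j)}$ for the gradient in both members of the pair, we have shown that
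\begin{equation}\label{eq:key}
\nabla_{(j)}\log(q_j/p)=O(N^{-1}).
\end{equation}

\paragraph{Hiding all pairs.}
For a positive density $r$, let
\[
I_j(r)=\int r\,|\nabla_{(j)}\log(r/p)|^2=\int\frac{|\nabla_{(j)}(r/p)|^2}{r/p}\,dP .
\]
This functional is convex in $r$. It is unchanged when $r$ is composed with a mask, because $p$ is invariant. Since $\bar q$ is an average of such compositions of $q_j$, we have $I_j(\bar q)\le I_j(q_j)$. The norm of the vector in (\ref{eq:key}) is invariant under $\pi$, so it has the same law under $q_j$ and $q$. Hence $I_j(q_j)\le C/N^2$, and Lemma~\ref{lem:gauss} gives
\begin{equation}\label{eq:Hdeep}
\Hel^2(\bar Q,P)\le\KL(\bar Q\|P)\le C\sum_{j=1}^NI_j(\bar q)\le C/N .
\end{equation}
Lemma~\ref{lem:reduce} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:var}(b)}

We keep the notation of Section~\ref{app:deep}, and write $h(w)$ for the chosen output coordinate at $x$. It is a smooth function of $\hat u(w)$. By (\ref{eq:du}), at width $M$ we have $\nabla_{w_j}h=W(w_j,v(w))/M$. The function $W$ does not depend on $M$, and is bounded and Lipschitz in $v$ on the range of $v$.

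Let $\Delta=h(w^+)-h(w^-)$ and $F=N\Delta^2/4$. Then $\Gamma:=NV_w(x)=\sum_s\nu_w(s)F(s\cdot w)$. By Lemma~\ref{lem:mid}, $\Delta=O(N^{-1/2})$ and $\Delta\circ\pi-\Delta=O(N^{-1})$. So $F=O(1)$ and $F-F\circ\pi=O(N^{-1/2})$. The two gradients
\[
\nabla_{w_j^+}F=\tfrac12\Delta\,W(w_j^+,v_+),\qquad
\nabla_{w_j^+}(F\circ\pi)=-\tfrac12(\Delta\circ\pi)\,W\big(w_j^+,v(w^-[w_j^+])\big)
\]
are $O(N^{-1/2})$, and their sum is $O(N^{-1})$. By (\ref{eq:seg}),
\[
\nabla_{w_j^+}\omega=\omega(1-\omega)\nabla_{w_j^+}\log\frac q{q\circ\pi}=O(N^{-1/2}).
\]
The same holds for $w_j^-$. Therefore the $\pi$-invariant function $\Gamma_j=\omega F+(1-\omega)F\circ\pi$ satisfies $\Gamma_j=O(1)$ and $\nabla_{(j)}\Gamma_j=O(N^{-1})$.

With $r_j=q_j/p$, we can write
\[
\Gamma(w)=\frac{\sum_sr_j(s\cdot w)\,\Gamma_j(s\cdot w)}{\sum_sr_j(s\cdot w)}=\tilde\E\,\Gamma_j,
\]
where $\tilde\E$ is conditional expectation under $q_j$ given the orbit $\{s\cdot w\}_s$. Differentiating the quotient gives
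\[
|\nabla_{(j)}\Gamma|\le\tilde\E|\nabla_{(j)}\Gamma_j|+\tilde\E\big[|\Gamma_j-\Gamma|\,|\nabla_{(j)}\log r_j|\big].
\]
All functions here are $\pi$-invariant, so their laws under $q_j$ and $q$ agree. Conditional Jensen, H\"older and (\ref{eq:key}) yield $\E_Q|\nabla_{(j)}\Gamma|^2\le C/N^2$. By Lemma~\ref{lem:gauss}, $\Var_{\bar Q}\Gamma=\Var_Q\Gamma\le C/N$.

By Lemma~\ref{lem:reduce}, $\E_{\bar Q}\Gamma=\E_QF=\frac N2\Sigma_N(x)$. By Lemma~\ref{lem:mid}, $h(w)=\frac12(h(w^+)+h(w^-))+O(N^{-1})$, so this mean is within $C/\sqrt N$ of $N\Var_{\bar Q}h$. By Lemma~\ref{lem:gauss}, the function $\frac N2(h(w)-h(w'))^2$ is bounded in $L^2$ under $P\otimes P$ and $\bar Q\otimes\bar Q$. Then (\ref{eq:hel}) and (\ref{eq:Hdeep}) give $N|\Var_{\bar Q}h-\Sigma_{2N}(x)|\le C/\sqrt N$. Altogether,
\[
\E_{\bar Q}\big(\Gamma-N\Sigma_{2N}(x)\big)^2\le C/N .
\]
Apply Chebyshev's inequality under $\bar Q$, and pass to $P$ with the first bound in (\ref{eq:hel}). This adds $C/N$, which is at most $C/(t^2N)$. \qed

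\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

At width $N$, the trained neurons are $w_j=\xi_j-\eta h_0\cos\xi_j$, where $h_0=\avg_i\sin\xi_i$. Gaussian integration by parts gives $\E[\xi\sin\xi\cos\xi]=e^{-2}$. Hence
\[
1-\E w_j^2=2\eta e^{-2}/N-\eta^2\,\E[h_0^2\cos^2\xi_j].
\]
Since $\E h_0^2\le1/(2N)$ and $\eta\le1/4$, this lies in $[0.14\,\eta/N,\ 0.28\,\eta/N]$.

Consider the average of $w_j^2$ over all $M$ neurons. No partition rule changes it. For $k\ge4$, its means under $P_M$ and $P_{M/k}^{\otimes k}$ differ by at least $(0.14k-0.28)\eta/M\ge0.07\,\eta k/M$. By Lemma~\ref{lem:gauss}, its variance is at most $C/M$ under both laws. By Chebyshev's inequality, a threshold halfway between the means errs with probability at most $CM/k^2$ under each law. This proves (a) for $k\ge4$. For $k<4$ the bound is trivial once $C\ge4$.

For (b), work at width $M$. Taylor's theorem gives
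\[
\big|h_w-h_0(1-\eta\avg_j\cos^2\xi_j)\big|\le h_0^2 .
\]
We have $M\E h_0^2=\E\sin^2\xi$ and $\E h_0^4\le3/M^2$, and $\avg_j\cos^2\xi_j\to\E\cos^2\xi$ in $L^4$. The first limit follows. Under uniform masks,
\[
M\Var_s(h_s^+)=\frac1{2N}\sum_{j=1}^N(\sin w_j^+-\sin w_j^-)^2 .
\]
Since $\max_j|w_j-\xi_j|\le|h_0|\to0$ in probability, the law of large numbers gives the second limit. \qed

\end{document}
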